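# The Two-Step Estimator of a Generalized Factor Model: Global Convergence with One Factor, Counterexamples with More

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Liu, Lin, Zheng, and Liu (2023) fit a generalized factor model to variables of mixed types by alternating regressions, started from linear principal components and followed by one Newton correction. The start is generally inconsistent, and their convergence guarantee is local. We determine for which numbers of factors it can be made global. We consider correctly specified models with normal (known variance), Poisson or binomial variables, bounded parameters and pervasive factors, with $\log n=o(p)$ and $\log p=o(n)$. With one factor and any mixture of types, the iteration converges geometrically, with probability tending to one, to the unique global maximizer of the unconstrained likelihood of the variables it uses. For every $q\ge2$ we construct Poisson and binomial $q$-factor models in which the estimator recovers one factor and is asymptotically uncorrelated with the other $q-1$. For binomial variables, such a model exists for every prescribed number $k\ge q$ of fitted factors.

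**KEYWORDS:** Alternating maximization; Generalized factor model; Global convergence; Inconsistency; Mixed types; Principal components

## 1. Introduction

Factor models summarize many correlated variables by a few latent ones. When the data include counts and binary responses, the factor structure is usually placed on the natural parameters of exponential families (Moustaki and Knott 2000). If the factors are treated as parameters, the likelihood can be increased by alternating between regressions for the loadings and for the factors. This scheme goes back to Birnbaum (1968). Collins, Dasgupta, and Schapire (2001) used it for exponential family principal components and asked when it reaches a global optimum.

Liu et al. (2023), hereafter LLZL, developed the scheme for ultra-high dimensional variables of mixed types. Their Proposition 2 asserts that its limit points are local maxima, and their rates rest on a curvature condition near the true parameter. However, their starting value, the linear principal components, need not be near the true parameter. Under a nonlinear link these components contain nonlinear functions of the factors, long known as difficulty factors (McDonald and Ahlawat 1974).

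Other work takes two routes around this gap. One studies constrained global maximizers (Chen, Li, and Zhang 2019; Wang 2022; Cui and Xu 2025). The other builds a consistent start that accounts for the link (Zhang, Chen, and Li 2020). The closest such result is that of Huang and Gu (2026), who prove convergence and efficiency of gradient descent from a consistent start.

Convergence from inaccurate starts is known for some rank-one least squares problems. Gamarnik and Misra (2016) and Liu and Olshevsky (2020) exploit positivity in matrix completion, and Chandrasekher, Lou, and Pananjady (2022) treat matrix sensing from a random start. Spurious local optima are also known, for weighted least squares (Srebro and Jaakkola 2003) and for specially designed quadratic losses with overspecified rank (Zhang 2022). Their existence does not tell us whether a particular estimator is captured by one on data generated from the model.

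In this article we settle that question for the estimator of LLZL under bounded parameters. With one factor, the inconsistent start does no harm. In the noiseless iteration, the first principal component orders the individuals correctly and every update preserves this order. On correctly ordered factors we prove a gradient inequality that needs neither closeness to the truth nor a nearly linear link. With two or more factors, the principal components can all be functions of the first factor, and the space they span can be a stable local maximum. All other factors are then lost. To our knowledge, both results are new.

Section 2 describes the model and the estimator, Section 3 states the results, Section 4 works out a small example, and Section 5 discusses what remains open. All proofs are in the supplementary materials that follow.

## 2. Model and Estimation

### 2.1. Model

Given factors $h_1,\dots,h_n\in\mathbb R^q$, the observations $x_{ij}$, $i\le n$, $j\le p$, are independent, with densities proportional to
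$$\exp[\{x\theta^0_{ij}-\nu_j(\theta^0_{ij})\}/c_j],\qquad \theta^0_{ij}=\mu_j+b_j^Th_i,$$
with respect to known base measures. We condition on the factors and normalize $H=(h_1,\dots,h_n)^T$ by
$$\mathbf 1^TH=0,\qquad H^TH=nI. \tag{1}$$
Let $\Upsilon_0$ have rows $\gamma_{j0}^T=(\mu_j,b_j^T)$.

A fit with $k$ factors is a pair $(U,\Upsilon)$ with rows $u_i\in\mathbb R^k$ and $\gamma_j^T=(\alpha_j,v_j^T)$. It gives the matrix $\Theta$ of entries $\theta_{ij}=\alpha_j+v_j^Tu_i$. For a nonrandom set $A$ of variables, put
$$l_A(U,\Upsilon)=\sum_{i=1}^n\sum_{j\in A}\{x_{ij}\theta_{ij}-\nu_j(\theta_{ij})\}/c_j ,$$
and write $l$ when $A$ contains all variables. We use $|\cdot|$ for the Euclidean norm. For an array, $\|\cdot\|$ is the root mean square of the norms of its rows, and $\|\cdot\|_\infty$ is their maximum.

### 2.2. Estimation

The *first step* starts from $U^{[0]}$, the $k$ leading left singular vectors of the column-centered data matrix, scaled to satisfy (1). It then repeats three operations.

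- *Loading update.* Given $U$, maximize $l$ over each $\gamma_j$.
- *Factor update.* Given $\Upsilon$, maximize $l_A$ over each $u_i$.
- *Normalization.* Restore (1) by an affine change of the factors.

Denote the factor iterates by $U^{[r]}$ and the limit by $(\tilde H,\tilde\Upsilon)$. LLZL take $A$ to be the variables of one type. We also allow any other set, including all variables. The updates are affine equivariant, so the choice of normalization does not affect the spaces $\operatorname{span}(\mathbf 1,U^{[r]})$. Convergence and strictness of maxima are understood up to this choice.

The *second step* applies one Newton step for $l$ at $(\tilde H,\tilde\Upsilon)$, separately to each $u_i$ and each $\gamma_j$. The result is $(\hat H,\hat\Upsilon)$.

### 2.3. Determining the Number of Factors

LLZL take $\hat q$ to minimize $-l/(np)+k\,g(n,p)$ over a finite set of candidates $k$. Here $l$ is evaluated at the $k$-factor fit, and $g(n,p)\to0$.

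## 3. Asymptotic Theory

Let $C_{np}=\min(\sqrt n,\sqrt p)$. We use the following conditions, in which $M$ is any fixed constant.

(D1) *Types.* Each variable is normal with known variance $c_j\in[1/M,M]$, Poisson, or binomial with at most $M$ trials. In the last two cases $c_j=1$.

(D2) *Boundedness.* Equation (1) holds, $\|H\|_\infty\le M$ and $\|\Upsilon_0\|_\infty\le M$.

(D3) *Pervasiveness.* $\lambda_{\min}(p^{-1}\sum_{j\in A}b_jb_j^T)\ge1/M$.

(D4) *Dimensions.* $n,p\to\infty$, $\log n=o(p)$ and $\log p=o(n)$.

Condition (D1) includes binary variables and genotype dosages. Condition (D2) is stronger than the tail condition that LLZL place on the factors. Under (D3), individual loadings may have either sign or be zero. Condition (D4) contains the range in which LLZL state uniform consistency.

**Theorem 1 (Global convergence with one factor).** Let $q=k=1$ and assume (D1)–(D4). There are $C<\infty$ and $\rho<1$, depending only on $M$, such that the following hold with probability tending to one.

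(a) The function $l_A$ attains its supremum over all real $(U,\Upsilon)$, and the maximizing matrix $(\theta_{ij})_{i\le n,\,j\in A}$ is unique.

(b) Every update of the first step exists and is unique. The iterates converge to this maximizer, and $\min_\pm\|U^{[r]}\pm\tilde H\|\le C\rho^r$ for all $r$.

Theorem 1 upgrades the local conclusion of LLZL to a global one, with no constraint, penalty or tuning parameter. The start matters: Section 4 shows that a one-factor likelihood can have spurious local maxima.

**Theorem 2 (Rates for the computed estimator).** Under the conditions of Theorem 1, after a common choice of sign, $|\hat h_i-h_i|$ and $|\hat\gamma_j-\gamma_{j0}|$ are $O_p(C_{np}^{-1})$ for each $i$ and $j$. Moreover,
$$\max_i|\hat h_i-h_i|^2=O_p\Big(\frac1n+\frac{\log n}{p}\Big),\qquad \max_j|\hat\gamma_j-\gamma_{j0}|^2=O_p\Big(\frac1p+\frac{\log p}{n}\Big).$$

These are the rates in Theorems 1 and 2 of LLZL, with $\log n$ in place of their power $n^{1/\tau}$. Rates of this form are familiar; the point is that they hold for the output of the algorithm. Huang and Gu (2026) cover several factors and missing data, but use a consistent start and require $\min(n,p)$ to exceed a higher power of the logarithm.

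**Theorem 3 (Loss of all factors but one).** Let $2\le q\le k$, and let $A$ contain all variables. Suppose either that all variables are binomial with a given number of trials, or that all are Poisson and $k=q$. There are two finitely supported distributions, one for the factors and one for the intercepts and loadings, depending on $q$, $k$ and the type, with the following property.

Assume (D4). Suppose that, before normalization, the $h_i$ and $\gamma_{j0}$ take values in these supports, with frequencies converging to the given probabilities. Then (D1)–(D3) hold after normalization for large $n$ and $p$. With probability tending to one, the first step converges to a strict local maximum of $l$, the second step leaves it unchanged, and
$$l(\hat H,\hat\Upsilon)\le l(H,\Upsilon_0)-c\,np$$
for a constant $c>0$. Among the $q$ canonical correlations between $\hat H$ and $H$, the largest tends to one and **the other $q-1$ tend to zero** in probability.

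The theorem applies in particular to independent draws from the two distributions. The smallest canonical correlation is the measure of accuracy used by LLZL.

**Theorem 4 (The number of factors).** Consider a model constructed for Theorem 3 with $k=q$. Suppose the candidates include $q$ and $2q-1$, and the $(2q-1)$-factor likelihood is evaluated after any update of the first step. Then $P(\hat q=q)\to0$ for every penalty $g(n,p)\to0$.

*Remark 1.* These models are regular near the truth. Condition (C4) of LLZL asks for a nonsingular Hessian there. It must be read modulo affine changes of the factors, since the Hessian is otherwise singular at every stationary point. In that reading it holds in our examples (Section S2). Thus no local curvature condition of this kind makes the computed estimator consistent when $q\ge2$.

*Remark 2.* Two natural remedies also fail. First, Theorem 3 remains true if the principal components are computed from $\varphi(x_{ij})$, for any fixed Lipschitz $\varphi$ that is nonconstant on the support, such as $\log(1+x)$. The model then depends on $\varphi$. Second, one can append any fixed proportion of normal variables, with suitable loadings for which all $q$ factors are pervasive. If $A$ remains the discrete type, the conclusion on canonical correlations persists, although the second step uses the normal variables.

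## 4. A Numerical Example

Let all variables be Poisson with zero intercepts, and let $q=k=2$. Before normalization, the factor vector equals each of $(\pm1,0)$ with probability $0.45$ and each of $(0,\pm1)$ with probability $0.05$. The loading vector is uniform on $\{(\pm2,0),(0,\pm2)\}$. Every mean is $e^{-2}$, $1$ or $e^2$.

Write $h^{(1)},h^{(2)}$ for the two factors. The centered mean matrix, divided by $\sqrt{np}$, has three nonzero singular values in the limit.

| Left singular direction | Squared singular value |
|---|---|
| $h^{(1)}$ | $0.45\sinh^22\approx5.919$ |
| $(h^{(2)})^2$, centered | $0.09(\cosh2-1)^2\approx0.687$ |
| $h^{(2)}$ | $0.05\sinh^22\approx0.658$ |

The start therefore contains the square of the second factor in place of the factor itself. Put $\lambda=\log\cosh2$. By formula (S9) below, with $\Delta=(x,\,y-x/2,\,-y-x/2)$, the Hessian of the population loss at this start, after minimizing over the loadings, is
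$$0.05\Big[\Big(\lambda^2\cosh2-\frac{\sinh^22}{\cosh2}-\frac{\sinh^22}{9}\Big)x^2+\Big(16-\frac{4\sinh^22}{9}\Big)y^2\Big].$$
This is approximately $0.05(1.65x^2+10.15y^2)$, which is positive definite. By the argument of Section S5, the estimated factor space converges to that of $h^{(1)}$ and $(h^{(2)})^2$. Both are uncorrelated with $h^{(2)}$.

Now delete the first factor and the variables that load on it. The same calculation gives a Hessian of approximately $0.165x^2$ at the squared factor. This one-factor likelihood thus has a spurious local maximum, which the algorithm avoids by Theorem 1.

## 5. Discussion

Under (D1)–(D4), one is the only number of factors for which the algorithm of LLZL is consistent in every model. With several discrete-type factors, a guarantee requires further assumptions or a different start, such as that of Huang and Gu (2026).

Our results have limits. Theorem 1 assumes bounded factors. The model in Theorem 3 depends on $k$, and its parameters grow very quickly with $k$. We do not treat Poisson variables with $k>q$. Finally, the factors in our examples are uncorrelated but dependent, and we do not know whether the algorithm can fail with independent factors.

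## Supplementary Materials

### S1. Notation and Three Lemmas

Constants $c,C>0$ depend only on $M$, $k$ and the bounds named in a statement. "With high probability" means with probability tending to one. We write $\operatorname{av}$ for an average and $\operatorname{cov}$ for the empirical covariance over $i$. Averages over $j$ run over $A$ unless stated otherwise; (D2) and (D3) give $|A|\ge cp$.

Put $\psi_j=\nu_j/c_j$, $m_j=\psi_j'$, $m^0_{ij}=m_j(\theta^0_{ij})$, $y_{ij}=x_{ij}/c_j$ and $e_{ij}=y_{ij}-m^0_{ij}$. Define
$$\ell_{ij}(\theta)=\psi_j(\theta)-y_{ij}\theta-\inf_{\theta'}\{\psi_j(\theta')-y_{ij}\theta'\}\ge0,$$
$$D_{ij}(\theta)=\psi_j(\theta)-\psi_j(\theta^0_{ij})-m^0_{ij}(\theta-\theta^0_{ij}).$$
The sample loss is $\hat F=\operatorname{av}_{ij}\ell_{ij}(\theta_{ij})$, and minimizing it is equivalent to maximizing $l_A$. The population loss is $F=\operatorname{av}_{ij}D_{ij}(\theta_{ij})$. A *population update* uses $D_{ij}$ in place of $\ell_{ij}$. We have
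$$\hat F(\Theta)-\hat F(\Theta^0)=F(\Theta)-\operatorname{av}_{ij}e_{ij}(\theta_{ij}-\theta^0_{ij}). \tag{S1}$$
On bounded intervals, $c\le m_j'\le C$ and $|m_j''|\le C$. By convexity, for all real $\theta$,
$$D_{ij}(\theta)\ge c\min\{|\theta-\theta^0_{ij}|,(\theta-\theta^0_{ij})^2\}. \tag{S2}$$
Finally, let $\epsilon=\|(e_{ij})\|_{\rm op}/\sqrt{np}$, $\eta_1=\sqrt{(\log p)/n}$ and $\eta_2=\sqrt{(\log n)/p}$.

**Lemma 1.** We have $\epsilon=O_p(C_{np}^{-1})$. With high probability, for all $j\le p$:

(i) $|\operatorname{av}_ie_{ij}d_i|\le C\eta_1$, for any given nonrandom bounded vector $d$;

(ii) $\operatorname{av}_i|e_{ij}d_i|\le C(\|d\|+\eta_1\|d\|_\infty)$, simultaneously for all $d$;

(iii) $\operatorname{av}_i\ell_{ij}(\theta^0_{ij})\le C$.

The same statements hold for rows, with $\eta_2$ in place of $\eta_1$.

*Proof.* The $e_{ij}$ are independent, centered and uniformly subexponential. For independent centered entries, Latała (2005) bounds the expected operator norm by a constant times
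$$\max_i\Big(\sum_jEe_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEe_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}Ee_{ij}^4\Big)^{1/4}.$$
This gives the first claim. The quantity $\ell_{ij}(\theta^0_{ij})$ is the Cramér rate function evaluated at $y_{ij}$, so Chernoff's bound gives $P\{\ell_{ij}(\theta^0_{ij})>t\}\le2e^{-t}$. Bernstein's inequality and a union bound now give (i) and (iii).

For (ii), let $t=\eta_1^{-1/2}$ and write $|e|=\min(|e|,t)+(|e|-t)_+$. By Hoeffding's inequality, $\operatorname{av}_i\min(e_{ij}^2,t^2)$ exceeds its mean by 1 with probability at most $\exp(-2n/t^4)=p^{-2}$. Also $E(|e|-t)_+\le C/t^2=C\eta_1$, so Bernstein's inequality gives $\max_j\operatorname{av}_i(|e_{ij}|-t)_+\le C\eta_1$ with high probability. Apply Cauchy–Schwarz to the first part and the bound $|d_i|\le\|d\|_\infty$ to the second. ∎

**Lemma 2.** Let $U,\Upsilon$ be nonrandom and bounded by $K$ in $\|\cdot\|_\infty$, and put $\kappa_i=(1,u_i^T)^T$. There is $\delta>0$ such that the following hold with high probability.

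(a) Suppose $\Upsilon$ is the population loading update of $U$ and $\operatorname{av}\kappa_i\kappa_i^T\succeq I/K$. Then every $U'$ with $\|U'\|_\infty\le K$ and $\|U'-U\|\le\delta$ has a unique sample loading update $\Upsilon'$, and
$$\|\Upsilon'-\Upsilon\|_\infty\le C(\|U'-U\|+\eta_1).$$

(b) Suppose $U$ is the population factor update of $\Upsilon$ and $\operatorname{av}v_jv_j^T\succeq I/K$. Then the same holds with factors and loadings exchanged and $\eta_2$ in place of $\eta_1$.

*Proof.* The function $\gamma\mapsto\operatorname{av}_i\ell_{ij}(\gamma^T\kappa_i')$ is convex, and its Hessian is at least $cI$ on the unit ball around $\gamma_j$. By the population normal equations, its gradient at $\gamma_j$ has norm at most
$$G_j=|\operatorname{av}_ie_{ij}\kappa_i|+C\operatorname{av}_i(1+|e_{ij}|)|u_i'-u_i|. \tag{S3}$$
Lemma 1 gives $G_j\le C(\|U'-U\|+\eta_1)$. When this is small, a unique minimizer exists within distance $CG_j$ of $\gamma_j$. The proof of (b) is the same, applied to rows. ∎

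**Lemma 3.** Suppose the $k$th singular value of the column-centered matrix $(Ex_{ij})/\sqrt{np}$ exceeds the next by at least $c$. Let $U_{\rm pc}$ be its $k$ leading left singular vectors, scaled as in (1). With high probability, after an orthogonal change of basis, $\|U^{[0]}\|_\infty\le C$ and $\|U^{[0]}-U_{\rm pc}\|\le C\epsilon$.

*Proof.* A leading singular subspace moves by at most a constant times the norm of the perturbation divided by the gap (Wedin 1972). This is the second bound. For the first, take one of the $k$ leading sample singular pairs, scaled so that $\|u\|=\|v\|=1$. Its normalized singular value is at least $c$. The singular vector equations and Lemma 1(ii) give
$$\|u\|_\infty\le C+C\eta_2\|v\|_\infty,\qquad\|v\|_\infty\le C+C\eta_1\|u\|_\infty.$$
Since $\eta_1,\eta_2\to0$, both norms are bounded. ∎

### S2. The Iteration Near a Stable Point

Fix a bounded nonrandom pair $z_*=(U_*,\Upsilon_*)$ with $U_*$ satisfying (1). In the proofs we normalize factors into the affine space
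$$\mathcal C=\{U:\mathbf 1^TU=0,\ U_*^TU=nI\},$$
by centering $U$ and multiplying it on the right by $(n^{-1}U_*^TU)^{-1}$. This map is Lipschitz where $U$ and the inverse are bounded.

Put $\mathrm{res}_{ij}=m^0_{ij}-m_j(\theta_{ij})$. The Hessian of $F$ in the direction $\dot z=(\dot U,\dot\Upsilon)$ is
$$\operatorname{av}_{ij}\big\{m_j'(\theta_{ij})(\dot\alpha_j+u_i^T\dot v_j+\dot u_i^Tv_j)^2-2\,\mathrm{res}_{ij}\,\dot u_i^T\dot v_j\big\}. \tag{S4}$$
Call $z_*$ *stable* if it is stationary for $F$, if $\operatorname{av}v_{*j}v_{*j}^T\succeq cI$, and if (S4) at $z_*$ is at least $c\|\dot z\|^2$ whenever $\dot U\perp(\mathbf 1,U_*)$. Here $\|\dot z\|^2=\|\dot U\|^2+\|\dot\Upsilon\|^2$, and gradients are taken with respect to this norm.

When $k=q$ the truth is stable. Its residuals vanish, the arrays $\dot\alpha_j+h_i^T\dot v_j$ and $\dot u_i^Tb_j$ are orthogonal, and (1) and (D3) bound their norms from below.

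**Proposition 1.** Let $z_*$ be stable and fix $K$. There are $\delta_0>0$ and $\rho<1$ such that, with high probability, $\hat F$ has a local minimizer $\tilde z=(\tilde U,\tilde\Upsilon)$, strict within $\mathcal C$ and not depending on $K$, with the following properties.

(a) From every $U\in\mathcal C$ with $\|U\|_\infty\le K$ and $\|U-U_*\|\le\delta_0$, all sample updates exist uniquely, and the $r$th iterate is within $C\rho^r$ of $\tilde z$.

(b) We have $\hat F(\tilde z)\le\hat F(z_*)$, $\|\tilde z-z_*\|\le C\epsilon$, and
$$\|\tilde U-U_*\|_\infty\le C(\epsilon+\eta_2),\qquad\|\tilde\Upsilon-\Upsilon_*\|_\infty\le C(\epsilon+\eta_1).$$

*Proof.* Let $\mathcal B$ be the convex set of pairs $z$ with $U\in\mathcal C$ and $\|z-z_*\|_\infty\le\delta$. On $\mathcal B$, (S4) differs from its value at $z_*$ by at most $C\delta\|\dot z\|^2$. By (S1), the Hessians of $\hat F$ and $F$ differ by at most $C\epsilon$, and $\|\nabla\hat F(z_*)\|\le C\epsilon$. Fix $\delta$ so small that $\hat F$ is strongly convex on $\mathcal B$ with high probability. Its minimizer $\tilde z$ there satisfies $\hat F(\tilde z)\le\hat F(z_*)$, and hence $\|\tilde z-z_*\|\le C\epsilon$.

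Let $z^{[r]}$ consist of $U^{[r]}$ and its loading update. Apply Lemma 2(a), Lemma 2(b), the normalization, and Lemma 2(a) again. Whenever $U^{[r]}$ is bounded and close enough to $U_*$, this gives
$$\|z^{[r+1]}-z_*\|_\infty\le C\|U^{[r]}-U_*\|+o(1). \tag{S5}$$
For small $\delta_0$, therefore, $z^{[1]}\in\mathcal B$ and $\hat F(z^{[1]})\le\hat F(z_*)+C\delta_0^2+o(1)$. The loss never increases. Strong convexity thus gives $\|z^{[r]}-z_*\|\le C\delta_0+o(1)$ whenever $z^{[r]}\in\mathcal B$, with $C$ independent of $r$. By (S5) and induction, all iterates with $r\ge1$ are within $\delta/2$ of $z_*$ in $\|\cdot\|_\infty$.

At $z^{[r]}$ the gradient in $\Upsilon$ vanishes, and the gradient in $U$ has bounded rows by Lemma 1(ii). The factor update does at least as well as a gradient step of small fixed length. It therefore lowers $\hat F$ by at least
$$c\|\nabla\hat F(z^{[r]})\|^2\ge c\{\hat F(z^{[r]})-\hat F(\tilde z)\},$$
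where the inequality follows from strong convexity. This proves (a) and shows that $\tilde z$ is interior to $\mathcal B$. By affine invariance it is an unrestricted local minimizer. Each of its two components is then the sample update of the other, and Lemma 2 gives the rest of (b). ∎

### S3. The Population Iteration with One Factor

Let $q=k=1$ and $U_*=h$. Normalization now means $\operatorname{av}u=0$ and $\operatorname{cov}(h,u)=1$. Call $u$ *monotone* if $u_i$ is a nondecreasing function of $h_i$.

We use the identity $\operatorname{cov}(f,g)=\frac12\operatorname{av}_{i,i'}(f_i-f_{i'})(g_i-g_{i'})$. With the mean value theorem, it shows that for monotone $u$,
$$\operatorname{cov}(m^0_{\cdot j},u)=\lambda_jb_j\operatorname{cov}(h,u)\quad\text{for some }\lambda_j\in[c,C]. \tag{S6}$$

**Proposition 2.** Start the population iteration from a normalized monotone vector bounded by $K$. Then all factors and loadings remain uniformly bounded, $\|v\|\ge c$ throughout, and each unnormalized factor update $u^+$ has $\operatorname{cov}(h,u^+)\ge c$. Moreover, $\|u^{[r]}-h\|\le C\rho^r$ for some $\rho<1$.

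*Proof. Step 1: the order is preserved.* Let $u$ be normalized and monotone. Its loading update exists uniquely, by (S2) and strict convexity, and satisfies
$$\operatorname{av}_i\mathrm{res}_{ij}=\operatorname{av}_i\mathrm{res}_{ij}u_i=0. \tag{S7}$$
Hence $\operatorname{cov}\{m_j(\alpha_j+v_ju),u\}=\lambda_jb_j$, so $v_j$ has the sign of $b_j$. The factor update solves
$$\operatorname{av}_jv_jm_j(\alpha_j+v_ju_i^+)=\operatorname{av}_jv_jm_j(\mu_j+b_jh_i).$$
The left side is strictly increasing in $u_i^+$ and the right side in $h_i$. Thus $u^+$ is a strictly increasing function of $h$, and so is its normalization.

*Step 2: the iterates stay bounded.* Define $\bar\theta_j$ by $m_j(\bar\theta_j)=\operatorname{av}_im^0_{ij}$, and let $F_0$ be the loss of this fit with intercepts only. At the starting vector, try $\alpha_j=\bar\theta_j$ and $v_j=tb_j$. By (S6) and (D3), the loss is at most $F_0-ct+Ct^2$ for $0<t\le1$. Consequently $F\le F_0-c$ from the first loading update onward.

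On the other hand, convexity of $D_{ij}$ at $\bar\theta_j$ gives, for any pair,
$$F(u,\Upsilon)\ge F_0-\operatorname{av}_jv_j\operatorname{cov}(m^0_{\cdot j},u).$$
By (S6), every pair that occurs in the iteration therefore satisfies
$$\operatorname{av}_j|v_j|\cdot\operatorname{cov}(h,u)\ge c. \tag{S8}$$

Consider a normalized $u$ and its loading update. Each column has loss no larger than under $\bar\theta_j$, so (S2) gives $\operatorname{av}_i|\alpha_j+v_ju_i|\le C$. Since $\operatorname{av}u=0$ and $\operatorname{av}|u|\ge1/M$, we get $|\alpha_j|+|v_j|\le C$. By (S8), $\operatorname{av}|v_j|\ge c$.

In the factor update, each row has loss no larger than at $u_i^+=0$. By (S2), $|u_i^+|\operatorname{av}|v_j|\le C$, so $\|u^+\|_\infty\le C$. Applying (S8) to $(u^+,\Upsilon)$ gives $\operatorname{cov}(h,u^+)\ge c$. The next normalized iterate is therefore bounded, with a constant independent of $r$.

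*Step 3: a gradient inequality.* Again let $\Upsilon$ be the loading update of a normalized iterate $u$. All fitted parameters are bounded, so $\operatorname{cov}\{m_j(\alpha_j+v_ju),u\}$ equals $v_j$ times a number in $[c,C]$. Thus $v_j=t_jb_j$ with $t_j\ge c$, where we take $t_j=1$ if $b_j=0$. By (S7) and convexity,
$$b_j\operatorname{av}_i\mathrm{res}_{ij}h_i=\operatorname{av}_i\mathrm{res}_{ij}(\theta^0_{ij}-\theta_{ij})\ge\operatorname{av}_iD_{ij}(\theta_{ij}).$$
The negative gradient of $F$ in $u$ is $g_i=\operatorname{av}_jv_j\mathrm{res}_{ij}$. Multiplying the last display by $t_j$ and averaging gives
$$\operatorname{av}_ig_ih_i\ge cF.$$
By (S7), $\operatorname{av}_ig_iu_i=0$. Hence $\|g\|\,\|u-h\|\ge cF$.

The squared distance from $h$ to $\operatorname{span}(\mathbf 1,u)$ is $\|u-h\|^2/\|u\|^2$. Each fitted column lies in this span, so (S2) and (D3) give $F\ge c\|u-h\|^2$. Combining the two bounds yields $\|g\|^2\ge cF$. The factor update lowers $F$ by at least $c\|g\|^2$. Therefore $F$, and with it $\|u-h\|^2$, decays geometrically. ∎

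### S4. Proofs of Theorems 1 and 2

*Step 1: the start.* We use a Perron–Frobenius argument of the kind familiar in ordinal scaling (Schriever 1983). Here $j$ ranges over all variables. Discard the columns with $b_j=0$, whose centered means vanish, and change the signs of columns so that every mean is increasing in $h_i$. The covariance matrix $\Sigma$ of the mean columns then satisfies $c|b_jb_l|\le\Sigma_{jl}\le C|b_jb_l|$.

Let $\xi>0$ be its leading unit eigenvector. The eigenvector equation shows that $\xi_j$ is of exact order $|b_j|/\sqrt p$, so $\Sigma_{jl}\ge cp\,\xi_j\xi_l$. For a unit vector $f\perp\xi$,
$$\lambda_{\max}(\Sigma)-f^T\Sigma f=\frac12\sum_{j,l}\Sigma_{jl}\xi_j\xi_l\Big(\frac{f_j}{\xi_j}-\frac{f_l}{\xi_l}\Big)^2\ge cp.$$
Thus Lemma 3 applies. The population component is a centered multiple of $p^{-1/2}\sum_j\xi_jEx_{ij}$, a function of $h_i$ with slope in $[c,C]$. After normalization it is an admissible start for Proposition 2.

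*Step 2: convergence.* Apply Proposition 1 at the truth, with $K$ exceeding by one the bound from Proposition 2. Choose a fixed $r_0\ge1$ at which the population iterate is within $\delta_0/2$ of $h$. By Lemma 3 and $2r_0$ applications of Lemma 2, the sample iterate at time $r_0$ differs from it by $o_p(1)$ in $\|\cdot\|_\infty$. Proposition 1 now gives geometric convergence to $\tilde z$. The loadings with $j\notin A$ do not feed back into the iteration. They exist by Lemma 2(a) and converge by continuity.

*Step 3: any competitor is accurate in most cells.* We show that $\tilde z$ is the global minimizer. Since $\hat F(\tilde z)\le\hat F(\Theta^0)$, it suffices to consider pairs $(u,\Upsilon)$ with $\hat F(\Theta)\le\hat F(\Theta^0)$. All bounds below are uniform over these pairs.

Let $T=C_{np}^{1/4}$, and let $\bar\Theta$ be $\Theta$ clipped to $[-T,T]$. For each of the three types and large $T$, convexity shows that clipping increases $\ell_{ij}$ by at most
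$$Ce^{-T}+\ell_{ij}(\theta^0_{ij})1\{|x_{ij}|>T\}.$$
The first term accounts for observations at an endpoint of the support. The average of this bound is $o_p(1)$.

Sort the rows by $u_i$ and divide them into $N=\lceil C_{np}\rceil$ consecutive groups of nearly equal size. Every column of $\bar\Theta$ is monotone in this order. Replacing each row by the first row of its group gives a matrix of rank at most $N$, with root mean square error at most $CT/\sqrt N$. Hence
$$|\operatorname{av}e_{ij}\bar\theta_{ij}|\le CT\{\epsilon\sqrt N+(\operatorname{av}e_{ij}^2)^{1/2}/\sqrt N\}=o_p(1).$$
Also $\operatorname{av}e_{ij}\theta^0_{ij}=o_p(1)$, so (S1) gives $F(\bar\Theta)=o_p(1)$. By (S2), with high probability,
$$\operatorname{av}_{ij}\min\{1,(\theta_{ij}-\theta^0_{ij})^2\}=o(1).$$

There is thus a set $\mathcal J$ of all but $o(p)$ columns of $A$, each accurate to $o(1)$ in all but $o(n)$ rows. By (D2) and (D3), some $j_0\in\mathcal J$ has $|b_{j_0}|\ge c$. By (D2), positive fractions of the rows have $h_i\ge c$ and $h_i\le-c$. It follows that $v_{j_0}\ne0$, and an affine change of $u$ makes $\gamma_{j_0}$ equal to its true value. Then $u_i-h_i=o(1)$ on a set $\mathcal I$ of $n-o(n)$ rows. For $j\in\mathcal J$, use one accurate row of $\mathcal I$ with $h_i\ge c$ and one with $h_i\le-c$. This gives $\gamma_j-\gamma_{j0}=o(1)$ uniformly on $\mathcal J$.

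*Step 4: removing outliers.* Fix a constant $L>1$. Call row $i$ *outlying* if $|u_i-h_i|>L$, and column $j$ outlying if $|\gamma_j-\gamma_{j0}|>L$. Reset all outlying rows and columns to their true values, obtaining $(u',\Upsilon')$. This pair is bounded and is within $o(1)$ of the truth in $\|\cdot\|$.

The function $\Phi_i(t)=|A|^{-1}\sum_{j\in\mathcal J}\ell_{ij}(\alpha_j+v_jt)$ is convex and nonnegative. The noise in its derivative is, up to sign,
$$\operatorname{av}_je_{ij}b_j+\operatorname{av}_je_{ij}(v_j1\{j\in\mathcal J\}-b_j),$$
which is $o(1)$ uniformly in $i$ by Lemma 1. Hence $\Phi_i'(h_i+1)\ge c$ and $\Phi_i'(h_i-1)\le-c$. Before resetting, an outlying row therefore has total loss at least $c(L-1)|A|$ in the columns $\mathcal J$. The same argument along each ray from $\gamma_{j0}$ shows that an outlying column has total loss at least $c(L-1)n$ in the rows $\mathcal I$. All these sets of cells are disjoint.

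After resetting, a formerly outlying row has average loss at most
$$\operatorname{av}_j\ell_{ij}(\theta^0_{ij})+C_L\operatorname{av}_j(1+|e_{ij}|)|\gamma_j'-\gamma_{j0}|\le C+o(1),$$
by Lemma 1, with $C$ independent of $L$. The same holds for columns. For a large constant $L$, resetting thus strictly lowers $\hat F$ unless nothing is outlying.

By Proposition 1, the iteration started from $u'$ converges to $\tilde z$. Therefore
$$\hat F(u,\Upsilon)\ge\hat F(u',\Upsilon')\ge\hat F(\tilde z).$$
If equality holds throughout, nothing is outlying and no update lowers the loss. The updates are unique, so $\Theta$ never changes and equals the matrix of $\tilde z$. This proves Theorem 1.

*Step 5: rates.* Proposition 1(b) gives the uniform rates for $\tilde z$, and Lemma 2(a) extends them to $j\notin A$. For a fixed $j$, apply Cauchy–Schwarz in (S3) and use $\operatorname{av}_ie_{ij}^2=O_p(1)$. This gives the rate $O_p(C_{np}^{-1})$, and the same argument applies to a fixed $i$. Returning to (1) rescales by $1+O(\epsilon^2)$.

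In the second step the loading scores vanish, so $\hat\Upsilon=\tilde\Upsilon$. Averaged over all $p$ variables, the loss of row $i$ has second derivative at least $c$ at $\tilde h_i$. Its first derivative is bounded by $C|\tilde h_i-h_i|$ plus the row version of (S3). The correction therefore obeys the same pointwise and uniform bounds. This proves Theorem 2. ∎

### S5. Proofs of Theorems 3 and 4

**The design.** All variables have the same mean function $m$. Put $J=k-1$ and fix distinct numbers $\zeta_1,\dots,\zeta_{J+2}$, the *levels* of the first factor. Let $\Lambda$ be a $J\times J$ matrix of rank $q-1$, written as $\Lambda_{as}=f_a^T\beta_s$ with $f_a,\beta_s\in\mathbb R^{q-1}$. The probabilities of the following classes are proportional to their weights.

- *Split rows.* For $a\le J$ and $\sigma=\pm1$, class $(a,\sigma)$ has weight $w_a/2$ and factor $(\zeta_a,\sigma f_a)$.
- *Common rows.* For $a=J+1,J+2$, class $a$ has weight $w_a=\Omega$ and factor $(\zeta_a,0)$.
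- *Split columns.* For $s\le J$ and $\tau=\pm1$, class $(s,\tau)$ has weight $\pi_s/2$ and natural parameter $S_{as}+\sigma\tau\Lambda_{as}$. Here $S_{as}$ is affine in $\zeta_a$, and $\Lambda_{as}=0$ for $a>J$.
- *Anchor columns.* Finitely many classes, each of weight $\Pi$, have natural parameters of the form $\alpha+v\zeta_a$. We choose them so that their mean vectors span $\mathbb R^{J+2}$.

Such anchors exist. Suppose $\sum_a\lambda_am(\alpha+v\zeta_a)=0$ for all $\alpha,v$. Differentiating $l$ times at $v=0$ gives $m^{(l)}(\alpha)\sum_a\lambda_a\zeta_a^l=0$. Since $m$ is not a polynomial, all these sums vanish, and so $\lambda=0$.

The factors span $\mathbb R^q$ affinely and the loadings span it linearly. Hence (D1)–(D3) hold after normalization. We first take the class frequencies to equal their limits.

**A stationary point.** Call a function of the row class *even* if it depends only on the level. The even functions form a space of dimension $k+1$; choose $U_*$ so that $(\mathbf 1,U_*)$ spans it. This space contains the first factor and is orthogonal to the other $q-1$.

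The population loading update of $U_*$ fits the anchors exactly. Write $Z$ for the fitted natural parameters, indexed by level and column class, and put $W=m'(Z)$. On the split columns,
$$m(Z_{as})=\tfrac12\{m(S_{as}+\Lambda_{as})+m(S_{as}-\Lambda_{as})\}.$$
The residual is $\sigma\tau R_{as}$, where
$$R_{as}=\tfrac12\{m(S_{as}+\Lambda_{as})-m(S_{as}-\Lambda_{as})\}.$$
The fitted factors do not depend on $\sigma$, and the fitted loadings do not depend on $\tau$. Both sets of scores therefore vanish, and this pair $z_*$ is stationary. Let $V=(Z_{as}-S_{as})_{a,s\le J}$, and note that $Z_{as}=S_{as}$ for $a>J$.

**The Hessian.** First consider directions that are constant on classes. The constraint $\dot U\perp(\mathbf 1,U_*)$ makes $\dot U$ odd in $\sigma$ and zero on the common rows. The $J+2$ values $u_{*d}$ are affinely independent, so we can write uniquely
$$\dot u_{(a,\sigma)}=\sigma\sum_d\Delta_{ad}u_{*d},\qquad\Delta\in\mathbb R^{J\times(J+2)},\quad\Delta\mathbf 1=0.$$
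The numbers $Y_d=\dot\alpha+u_{*d}^T\dot v$ are free for each column class. Apart from its weight, class $(s,\tau)$ contributes
$$\sum_dw_dW_{ds}Y_d^2+\sum_{a\le J}w_aW_{as}(\Delta Z)_{as}^2-2\tau\sum_{a\le J}w_aR_{as}(\Delta Y)_a$$
to (S4). An anchor contributes the same expression with $R=0$. The part quadratic in $Y$ is positive definite. Minimizing over $Y$ leaves, up to normalization of the weights,
$$Q(\Delta)=\Pi Q_0(\Delta)+\sum_{a,t\le J}w_a\pi_tW_{at}(\Delta Z)_{at}^2-\sum_{d\le J+2}\sum_{s\le J}\frac{\pi_s}{w_dW_{ds}}\Big(\sum_{a\le J}w_aR_{as}\Delta_{ad}\Big)^2. \tag{S9}$$
The anchor term $Q_0$ is nonnegative and vanishes exactly when $\Delta\zeta=0$.

On that subspace, $\Delta$ is a linear function of its first $J$ columns $\Delta_1$, and $\Delta Z=\Delta_1V$ on the split columns. The terms with $d>J$ are $O(1/\Omega)$. As $\Omega\to\infty$, the restriction of $Q$ therefore tends to
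$$Q_1(\Delta_1)=\sum_{a,t\le J}w_a\pi_tW_{at}(\Delta_1V)_{at}^2-\sum_{d,s\le J}\frac{\pi_s}{w_dW_{ds}}\Big(\sum_{a\le J}w_aR_{as}\Delta_{ad}\Big)^2 .$$

**Lemma 4.** In both cases of Theorem 3, there are $\zeta$, $S$, $\Lambda$ and $(w_a,\pi_a)_{a\le J}$ for which $Q_1$ is positive definite and $(R_{as})_{a,s\le J}$ is invertible.

*Proof.* Take $\zeta_a=a$.

*Poisson variables, $J=q-1$.* Let $w_a=\pi_a=1$, $\Lambda=2I$ and $S_{as}=3s(s-a)$. Then $R=(\sinh2)I$ and $V=\lambda I$, where $\lambda=\log\cosh2>1$. Hence
$$Q_1=\sum_{a,d}\big(\lambda^2W_{ad}-\sinh^22/W_{da}\big)\Delta_{ad}^2 .$$
The product $W_{ad}W_{da}$ equals $\cosh^22$ if $a=d$, and $\exp\{3(a-d)^2\}$ otherwise. Both exceed $\sinh^22$, so every coefficient is positive.

*Binomial variables, any $J$.* The number of trials only multiplies $Q_1$, so let $m$ be the logistic function. Starting from $w_1=\pi_1=1$, define recursively
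$$\phi_t=\frac{5J}{\sqrt{\pi_t}},\qquad\omega_t=m'(\phi_t),\qquad w_{t+1}=\frac{w_t}{\omega_t},\qquad\pi_{t+1}=\omega_t^2\pi_t,$$
for indices up to $J$. Then $w_t$ increases, while $\pi_t$ and $w_t\pi_t$ decrease. Let $S_{as}=-\phi_s$, and first take the rank-one matrix $\Lambda_{as}=L^{2(s-a)+1}$. As $L\to\infty$,
$$(V_{as},W_{as},R_{as})\to\begin{cases}(\phi_s,\ 1/4,\ 1/2),&a\le s,\\(0,\ \omega_s,\ 0),&a>s.\end{cases}$$
The limiting $V$ and $R$ are invertible. We show that the limiting $Q_1$ is positive definite.

Put $P=\Delta_1V$. Then $\Delta_{ad}=P_{ad}/\phi_d-P_{a,d-1}/\phi_{d-1}$, with the second term absent for $d=1$. By Cauchy–Schwarz, the sum subtracted in $Q_1$ is at most
$$\frac J2\sum_{a,t}\frac{w_a^2P_{at}^2}{\phi_t^2}\sum_{s\ge a}\ \sum_{d\in\{t,t+1\},\,d\le J}\frac{\pi_s}{w_dW_{ds}}. \tag{S10}$$
For these indices we claim that
$$w_a\pi_s\le16\,W_{at}\,w_dW_{ds}. \tag{S11}$$
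If $t\ge s$, then $W_{at}=1/4$, $w_dW_{ds}\ge w_s/4\ge w_a/4$ and $\pi_s\le1$, which proves (S11). If $t<s$, then $W_{ds}=1/4$ and $W_{at}\ge\omega_t$. In this case (S11) follows from
$$w_a\pi_s\le w_s\pi_s\le w_{t+1}\pi_{t+1}=\omega_tw_t\pi_t\le\omega_tw_d.$$

The inner double sum in (S10) has at most $2J$ terms, and $\phi_t^2\pi_t=25J^2$. By (S11), the expression (S10) is at most $\frac{16}{25}\sum_{a,t}w_a\pi_tW_{at}P_{at}^2$. This is $16/25$ of the positive sum in $Q_1$, so the limit is positive definite.

Both required properties are open conditions. They hold for a large finite $L$, and persist under a small perturbation of $\Lambda$ to rank $q-1\le J$. ∎

**Proof of Theorem 3.** Fix the choices of Lemma 4. Take $\Omega$ so large that $Q$ is positive definite on the kernel of $Q_0$. A quadratic form that is positive definite on the kernel of a nonnegative form becomes positive definite after adding a large multiple of the latter (Debreu 1952). Thus $Q$ is positive definite for all large $\Pi$.

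The fitted loadings then span $\mathbb R^k$. Otherwise some $\Delta\ne0$ would have $\Delta Z=0$ in every column, giving $Q(\Delta)\le0$.

Next, split a general direction into its class means and its deviations from them. The terms of (S4) that couple $\dot U$ with $\dot\Upsilon$ involve only the class means. The deviations contribute only through the diagonal blocks $\operatorname{av}_jm_j'(\theta_{ij})v_jv_j^T$ and $\operatorname{av}_im_j'(\theta_{ij})\kappa_i\kappa_i^T$, which are positive definite. Hence $z_*$ is stable.

We now locate the start. The centered mean matrix is the sum of a matrix that depends on neither sign and the matrix $\sigma\tau R_{as}$. These two have orthogonal row spaces and orthogonal column spaces. With the weights left unnormalized, the anchors give the first matrix $k$ squared singular values of at least $c\Pi$, and its left singular space consists of the centered even functions. The singular values of the second matrix do not depend on $\Pi$. For large $\Pi$, the leading $k$-dimensional singular space is therefore $\operatorname{span}(U_*)$, with a positive gap.

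Now let the frequencies merely converge. On arrays that are constant on classes, $F$ is a smooth function of finitely many parameters and of the frequencies. The implicit function theorem gives a stable point within $o(1)$ of $z_*$. The leading singular space also moves by $o(1)$ and retains its gap.

By Lemma 3 and Proposition 1, the first step converges to a strict local maximum whose factor space is within $o_p(1)$ of $\operatorname{span}(U_*)$. All scores vanish there, so the second step does nothing. This gives the limits of the canonical correlations. Finally, $F(z_*)>0$, so (S1) gives the likelihood deficit. ∎

**Proof of Theorem 4.** There are $2q$ row classes. The two parts of the centered mean matrix have ranks $q$ and $q-1$, since $R$ is invertible. Its left singular space therefore consists of all centered functions of the class, and it contains every true factor.

By Lemmas 3 and 2(a) with $k=2q-1$, the first loading update achieves $\hat F\le\hat F(\Theta^0)+o_p(1)$. Later updates can only lower this value. By Theorem 3, the $q$-factor fit has $\hat F\ge\hat F(\Theta^0)+c$ with high probability. Since $g(n,p)\to0$, the criterion prefers $2q-1$ to $q$. ∎

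**Proof of Remark 2.** The function $\chi(\theta)=E_\theta\varphi(x)$ is smooth, nonconstant by completeness, and bounded as $\theta\to-\infty$. It is therefore not a polynomial, and we may choose the anchors using $\chi$ in place of $m$. The transformed errors are subexponential, so Lemma 3 still applies. The rest of the proof is unchanged.

For the second assertion, append normal variables with unit variance and zero intercept. Give them, in equal proportions, loadings equal to a small constant times each of the $q$ coordinate vectors. Their mean columns are even or odd, so the leading singular space is unchanged if the constant is small. The first step has the same limit.

At $U_*$, the population loading update fits the even normal columns exactly and gives the odd ones zero loadings. By Lemmas 1 and 2(a), the normal variables add only $o_p(1)$ to the averaged factor scores, uniformly in $i$. The second step therefore moves the factors by $o_p(1)$. ∎
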